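# Basis Structure and the Strength of Relaxations of Weakly Coupled Stochastic Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adelman and Mersereau showed that, in a discounted weakly coupled dynamic program, the linear programming (LP) bound with an additive basis lies between the optimal value and the Lagrangian bound. We prove a reverse inequality for bases built on arbitrary, possibly overlapping, groups of subproblems. With $N$ linking constraints and consumptions in $[0,1]$, the LP bound is at least the Lagrangian bound for capacities lowered by $O(\sqrt N L)$. Here $L$ measures how finely the groups can be separated, at a tolerance set by the randomness of the states. The order $\sqrt N L$ is best possible.

Suppose that the initial distribution or the transitions are diffuse, and that the constraints are of packing type with capacities proportional to the number $I$ of subproblems. Then bases of fixed radius on planar graphs of bounded degree improve on the Lagrangian bound by at most a constant. For integer constraints meeting a lattice condition, they do not improve on it at all. Among bases of bounded group size and overlap, we characterize those whose improvement on such instances is always $o(I)$. On expander graphs, by contrast, a sufficiently large fixed radius brings the LP bound within $\varepsilon I$ of the optimal value for all large $I$.

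*Subject classifications:* dynamic programming/optimal control: approximate dynamic programming, Lagrangian relaxation; networks/graphs: separators, expanders.

## 1. Motivation

A separable optimization problem with many bounded blocks and few linking constraints has, under mild conditions, a duality gap that does not grow with the number of blocks (Aubin and Ekeland 1976). This can fail when the blocks are Markov decision problems. A constant multiplier enforces a linking constraint only on average over states and time, and the resulting error can be proportional to the number $I$ of subproblems.

Adelman and Mersereau (2008) compared this Lagrangian bound $H^{\lambda^*}$ with the bound $H^{LP}$ obtained by restricting the linear program of dynamic programming to additive value functions. Their main theorem gives

$$H\le H^{LP}\le H^{\lambda^*},\tag{1}$$

where $H$ is the optimal value.

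The strongest converse we know is due to Brown and Zhang (2023). For bounded rewards and a broad class of constraints, they bound $H^{\lambda^*}-H^{LP}$ by a constant independent of $I$. They also prove equality for state-independent constraints with a unimodular structure. Nadarajah and Cire (2025) compute $H^{LP}$ through a network formulation. All of these results concern the additive basis.

The LP approach also admits basis functions that depend on several subproblems. Such functions are standard in factored models (Guestrin et al. 2003), and they correspond to the higher-order bandit relaxations of Bertsimas and Niño-Mora (2000). A family $\mathcal G$ of groups of subproblems gives a bound $H^{\mathcal G}$ between $H$ and $H^{LP}$. When the groups overlap, the problem of finding a violated constraint no longer separates, and its coefficients have no a priori bound. Indeed, consecutive pairs on a line can remove the whole Lagrangian error (§4.4).

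Our main theorem nevertheless reverses the second inequality in (1) for every basis. With $N$ linking constraints, capacity vector $b$, and consumptions in $[0,1]$,

$$H^{\lambda^*}\big(b-2K\sqrt N L\,\mathbf 1\big)\le H^{\mathcal G}(b)\le H^{\lambda^*}(b).\tag{2}$$

Here $K$ is an absolute constant and $L$ is a *fragmentation number* of $\mathcal G$, which equals one for the additive basis. Using the terms *packing* and *diffuse* defined in §2, we also provide

- an example showing that the order $\sqrt N L$ is exact, even for the additive basis, where the usual Shapley–Folkman rounding loses order $N$;
- a gap independent of $I$ for local bases on bounded-degree graphs that exclude a minor, for diffuse packing instances with capacities proportional to $I$;
- exact equality $H^{\mathcal G}=H^{LP}=H^{\lambda^*}$ for diffuse instances with integer constraints, without unimodularity, when enough subproblems satisfy a lattice condition;
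- a necessary and sufficient condition for bases of bounded group size and overlap to gain only $o(I)$ on all diffuse packing instances with proportional capacities;
- a proof that local bases on expanders come within $\varepsilon I$ of $H$ on all large packing instances with proportional capacities.

The equality theorem has different hypotheses from that of Brown and Zhang (2023), and neither contains the other.

Several tools come from elsewhere. Lemma 1 combines the theorem of Spencer (1985) with the bitwise rounding of Lovász et al. (1986); see Doerr and Srivastav (2003) for multicolor versions. Lemma 2 adapts the idea of Håstad (2000) that local changes beat a random assignment when each variable occurs in few terms. Our version must also preserve marginals. The fragmentation number is a variant of fractional fragility (Dvořák 2016). Benjamini et al. (2012) show, in a related spirit, that local independence need not force percolation. The lattice correction in Theorem 2 goes back to Gomory (1965).

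Finally, time-dependent multipliers are known to give bounds with error of order $\sqrt I$ from a given initial state (Brown and Smith 2020, Brown and Zhang 2022). Our expander theorem uses a crude form of that fact and does not improve its rate.

## 2. Weakly Coupled Dynamic Programs

### 2.1. Problem Description and Notation

Subproblem $i\in[I]=\{1,\dots,I\}$ has a finite state space $S_i$, finite action sets $A_i(s_i)$, transition probabilities $p_i$, rewards $r_i(s_i,a_i)$, and consumption vectors $D_i(s_i,a_i)\in[0,D_{\max}]^N$. Nonnegative consumption can always be arranged by shifting $b$. Given the states and actions, the subproblems make their transitions independently.

Write $S=\prod_iS_i$, $r=\sum_ir_i$, and $D=\sum_iD_i$. A pair $(s,a)$ is *feasible* if $D(s,a)\le b$, and we assume that every state has a feasible action. The discount factor is $\beta\in(0,1)$, the optimal value function is $J$, and $H=E_\alpha J$ for an initial distribution $\alpha$.

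A *packing instance* has rewards in $[0,1]$, $D_{\max}=1$, and $b_{\min}=\min_jb_j>0$. In addition, every state of every subproblem has a *null action* with $D_i=0$.

### 2.2. Lagrangian Relaxation

Under a *decentralized policy* $\pi$, each subproblem independently follows its own stationary, possibly randomized, policy and ignores the linking constraints. Let $P^\pi$ be the joint transition matrix. The discounted state distribution $\nu^\pi$ solves

$$\nu^\pi=(1-\beta)\alpha+\beta\nu^\pi P^\pi.\tag{3}$$

For a function $f(s,a)$, let $f^\pi(s)$ be its mean over $a\sim\pi(s)$. The dual form of the Lagrangian relaxation (Adelman and Mersereau 2008, problem (DL)) is

$$(1-\beta)H^{\lambda^*}(b)=\max_\pi\{E_{\nu^\pi}r^\pi:\ E_{\nu^\pi}D^\pi\le b\},\tag{4}$$

with value $-\infty$ when infeasible. It is a linear program in the occupation measures of the individual subproblems.

Call a distribution on $S$ *$\delta$-spread* if it is a mixture of product distributions whose factors give every state probability at least $\delta$. For $0<\omega\le1$ and $\delta\ge0$, an instance is *$(\omega,\delta)$-diffuse* if every $\nu^\pi$ can be written as $\omega\nu_1+(1-\omega)\nu_0$, where $\nu_1$ is $\delta$-spread and $\nu_0$ is a distribution.

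Every instance is $(1,0)$-diffuse. The word *diffuse* alone means that $\delta>0$. Equation (3), iterated if necessary, gives two sufficient conditions.

- If $\alpha$ is a product distribution whose factors are at least $\delta$ everywhere, the instance is $(1-\beta,\delta)$-diffuse, whatever the transitions. This covers uniform $\alpha$ on bounded state spaces.
- If all $\tau$-step transition probabilities of each subproblem are at least $\delta$ under every stationary policy, the instance is $(\beta^\tau,\delta)$-diffuse, whatever $\alpha$.

### 2.3. LP-Based Relaxation

A *basis* $\mathcal G$ is a family of subsets of $[I]$, called *scopes*, that covers $[I]$. Each scope has at most $k$ members, and each subproblem lies in at most $\Delta$ scopes. Let $\mathcal V(\mathcal G)$ be the space of functions $V(s)=\sum_{e\in\mathcal G}V_e(s_e)$. The *residual* of $V$ is

$$f(s,a)=r(s,a)+\beta E[V(s')\mid s,a]-V(s).$$

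Define

$$H^{\mathcal G}=\min\{E_\alpha V:\ V\in\mathcal V(\mathcal G),\ f(s,a)\le0\text{ for all feasible }(s,a)\}.\tag{5}$$

Singleton scopes give $H^{LP}$. Every $\mathcal V(\mathcal G)$ contains the additive functions, and every feasible $V$ dominates $J$. Hence (1) extends to $H\le H^{\mathcal G}\le H^{LP}\le H^{\lambda^*}$.

The residual is a sum of functions of the pairs $(s_e,a_e)$, so $f^\pi\in\mathcal V(\mathcal G)$ for every decentralized policy. By (3),

$$E_{\nu^\pi}f^\pi=E_{\nu^\pi}r^\pi-(1-\beta)E_\alpha V.\tag{6}$$

The dual of (5) states that $(1-\beta)H^{\mathcal G}$ is the maximum of $E_\mu r$ over distributions $\mu$ on feasible pairs satisfying

$$E_\mu[V(s)-\beta V(s')]=(1-\beta)E_\alpha V,\qquad V\in\mathcal V(\mathcal G).\tag{7}$$

When transitions do not depend on actions, (7) says that the state marginal of $\mu$ on each scope equals that of the solution of (3).

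### 2.4. The Fragmentation Number

A partition of $[I]$ *cuts* a set if that set is not contained in one part. For $\kappa\ge0$, let $L_\kappa(\mathcal G)$ be the least $L$ for which some random partition, with all parts of size at most $L$, cuts each scope with probability at most $\kappa$.

If the scopes are disjoint, then $L_\kappa\le k$ for every $\kappa\ge0$. In particular, $L_\kappa=1$ for the additive basis.

## 3. Comparing the Relaxations

Throughout this section the instance is $(\omega,\delta)$-diffuse, with $\delta=0$ allowed unless stated otherwise. Put

$$\chi=2^{k-1}k^2\Delta^2,\qquad \kappa=\frac{\omega\delta^k}{4\chi},\qquad L=L_\kappa(\mathcal G).$$

We use the theorem of Spencer (1985) in the following form. There is an absolute constant $K$ such that any $n$ vectors in $[-1,1]^n$ have a signed sum of sup norm at most $K\sqrt n$.

### 3.1. Comparing the Bounds

**Theorem 1.** *For every instance and every basis,*

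$$H^{\lambda^*}\big(b-2KD_{\max}\sqrt N L\,\mathbf 1\big)\le H^{\mathcal G}(b)\le H^{\lambda^*}(b).$$

By (6), it suffices to find a feasible pair whose residual is at least the average residual under a good decentralized policy. We first raise that average by an amount proportional to the total interaction in the residual. This gain pays for cutting the scopes, after which the problem separates and can be rounded.

**Lemma 1.** *Let $X_j$ be finitely many random variables with finite ranges. Let $c_j$ be real functions, and let $w_j$ be functions into $\mathbb R^n$ with each coordinate ranging over an interval of length at most $\ell$. There are values $x_j$ such that*

$$\sum_jc_j(x_j)\ge\sum_jEc_j(X_j),\qquad \Big\|\sum_jw_j(x_j)-\sum_jEw_j(X_j)\Big\|_\infty\le K\ell\sqrt n.$$

*Proof.* Regard the laws of the $X_j$ as variables. Maximize $\sum_jEc_j$ while keeping $\sum_jEw_j$ fixed, and take an optimal vertex. Its number of positive entries exceeds the number of laws by at most $n$. The laws that are not point masses therefore have at most $2n$ positive entries in total.

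Suppose first that all entries are multiples of $2^{-t}$, with $t\ge1$. Within each law, an even number of entries are odd multiples of $2^{-t}$. Pair these entries, obtaining at most $n$ pairs overall, and move mass $2^{-t}$ within each pair. Spencer's theorem gives directions for which $\sum_jEw_j$ changes by at most $2^{-t}K\ell\sqrt n$. After reversing all directions if necessary, $\sum_jEc_j$ does not decrease.

All entries are now multiples of $2^{-(t-1)}$, and no support has grown. Repeating the step ends in point masses, with total change at most $K\ell\sqrt n$.

For a general vertex, apply this to dyadic approximations with the same supports. Some choice $(x_j)$ occurs infinitely often, and it satisfies the limiting inequalities. ∎

Let $\mathcal B$ be the family of all subsets of scopes that have at least two members.

**Lemma 2.** *Let $\nu=\omega\nu_1+(1-\omega)\nu_0$ with $\nu_1$ $\delta$-spread, and let $f\in\mathcal V(\mathcal G)$. There are a decomposition*

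$$f(s)=f_0(s)+\sum_{B\in\mathcal B}f_B(s_B),\qquad f_0\text{ additive},\tag{8}$$

*and a distribution $\nu'$ with the same one-dimensional marginals as $\nu$, such that*

$$E_{\nu'}f\ge E_\nu f+4\kappa W,\qquad\text{where } W=\sum_{B\in\mathcal B}\|f_B\|_\infty.$$

*Proof.* For $B\subseteq[I]$, $x,x'\in\prod_{i\in B}S_i$, and $s\in S$, define the iterated difference

$$\partial_Bf(x,x';s)=\sum_{A\subseteq B}(-1)^{|B\setminus A|}f(x_A,x'_{B\setminus A},s_{[I]\setminus B}).$$

Only the terms of $f$ whose scopes contain $B$ contribute. For $B\in\mathcal B$, let $\Gamma_B(s)=\max_{x,x'}\partial_Bf(x,x';s)$. Exchanging one coordinate of $x$ and $x'$ reverses the sign, so $\Gamma_B(s)$ is also the largest absolute value.

Choose $o\in S$ with $\sum_B\Gamma_B(o)\le\sum_BE_{\nu_1}\Gamma_B$. Möbius inversion gives

$$f(s)=\sum_{B\subseteq[I]}\partial_Bf(s_B,o_B;o).$$

This has the form (8), with $\|f_B\|_\infty\le\Gamma_B(o)$. Thus $W\le\sum_BE_{\nu_1}\Gamma_B$.

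Say that two members of $\mathcal B$ *interact* if some scope meets both. A member meets at most $k\Delta$ scopes, these cover at most $k^2\Delta$ subproblems, and each subproblem lies in at most $2^{k-1}\Delta$ members. So each member interacts with at most $\chi$ members, itself included. Greedy coloring gives a family $\mathcal C\subseteq\mathcal B$ of pairwise noninteracting, hence disjoint, sets with

$$\sum_{B\in\mathcal C}E_{\nu_1}\Gamma_B\ge W/\chi.$$

We now modify each product component of $\nu_1$. Keep the law of the coordinates outside $\bigcup\mathcal C$, and condition on them. They determine $\Gamma_B$ for every $B\in\mathcal C$. Given these coordinates, $f$ is a sum of functions of the individual blocks $s_B$, and the blocks are independent.

For each block with $\Gamma_B>0$, take a maximizing pair $x,x'$. These differ in every coordinate, since otherwise the iterated difference would vanish. For each $A\subseteq B$, add $(-1)^{|B\setminus A|}\delta^k$ to the probability of $(x_A,x'_{B\setminus A})$. These points are distinct and each had probability at least $\delta^k$, so the result is a distribution. Because $|B|\ge2$, the changes cancel in every one-dimensional marginal.

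The conditional mean of $f$ rises by $\delta^k\sum_{B\in\mathcal C}\Gamma_B$. Mixing the modified components with the unchanged $\nu_0$ gives $\nu'$, with total gain at least $\omega\delta^kW/\chi=4\kappa W$. ∎

**Lemma 3.** *Let $f$ have the form (8), with $W=\sum_B\|f_B\|_\infty$. Let $w(s)=\sum_iw_i(s_i)$, where $w_i(s_i)\in[0,D_{\max}]^n$. For any distribution $\nu'$ on $S$, there is a state $s$ such that*

$$f(s)\ge E_{\nu'}f-2\kappa W,\qquad \|w(s)-E_{\nu'}w\|_\infty\le KD_{\max}L\sqrt n.$$

*Proof.* The random partition defining $L$ cuts each $B\in\mathcal B$ with probability at most $\kappa$. Fix a realization for which the cut sets have $\sum\|f_B\|_\infty\le\kappa W$. Deleting their terms from $f$ leaves a function $\tilde f$ that is a sum of functions of single parts, with $\|f-\tilde f\|_\infty\le\kappa W$.

Apply Lemma 1 to $\tilde f$ and $w$, taking as random variables the joint states of the parts under $\nu'$, with $\ell=D_{\max}L$. The resulting state satisfies the bound on $w$, and

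$$f(s)\ge\tilde f(s)-\kappa W\ge E_{\nu'}\tilde f-\kappa W\ge E_{\nu'}f-2\kappa W.\qquad∎$$

*Proof of Theorem 1.* Only the first inequality needs proof. Put $b'=b-2KD_{\max}\sqrt NL\,\mathbf 1$, and assume that (4) is feasible for $b'$.

In an optimal solution, the occupation measure of each subproblem is a mixture of those of deterministic stationary policies, since such policies optimize every linear objective. Apply Lemma 1 to these mixtures, with expected reward as $c_i$ and expected consumption as $w_i$. We obtain a deterministic decentralized policy $\pi$ such that, with $\nu=\nu^\pi$,

$$E_\nu r^\pi\ge(1-\beta)H^{\lambda^*}(b'),\qquad E_\nu D^\pi\le b'+KD_{\max}\sqrt N\,\mathbf 1.$$

Let $V$ be feasible in (5), with residual $f$. Apply Lemma 2 to $f^\pi$, and then Lemma 3 with $w=D^\pi$. Since $D^\pi$ is additive, $E_{\nu'}D^\pi=E_\nu D^\pi$. We obtain a state $s$ with

$$f(s,\pi(s))\ge E_\nu f^\pi,\qquad D(s,\pi(s))\le b'+KD_{\max}\sqrt N(1+L)\mathbf 1\le b.$$

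The pair $(s,\pi(s))$ is feasible, so $E_\nu f^\pi\le0$. By (6), $E_\alpha V\ge H^{\lambda^*}(b')$. ∎

**Corollary 1.** *For a packing instance,*

$$\Big(1-\frac{2K\sqrt NL}{b_{\min}}\Big)H^{\lambda^*}\le H^{\mathcal G}\le H^{\lambda^*}.$$

*If $b_{\min}\ge\sigma I$ with $\sigma>0$, then $H^{\lambda^*}-H^{\mathcal G}\le 2K\sqrt NL/(\sigma(1-\beta))$.*

*Proof.* Let $\theta=2K\sqrt NL/b_{\min}$. If $\theta\ge1$, use $H^{\mathcal G}\ge0$. Otherwise, mix the optimal occupation measures in (4) with those of a null policy, giving the latter weight $\theta$. The mixture consumes at most $(1-\theta)b\le b-\theta b_{\min}\mathbf 1$ and has value at least $(1-\theta)H^{\lambda^*}$. Now apply Theorem 1. The last claim follows from $H^{\lambda^*}\le I/(1-\beta)$. ∎

For the additive basis, take $\delta=0$ and $L=1$. The corollary then requires nothing of the transitions or the initial distribution, and its ratio bound does not involve $\beta$.

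### 3.2. Local Bases

For a graph $G$ on $[I]$, let $\mathcal G(G,\rho)$ be the basis whose scopes are the balls of radius $\rho$.

We use the following decomposition theorem (Klein et al. 1993, Fakcharoenphol and Talwar 2003). For every $h$ there is a constant $C_h$ with this property. If $G$ has no complete minor on $h$ vertices and $R\ge1$, some random partition cuts each edge with probability at most $C_h/R$, and any two vertices in a common part are within distance $R$ in $G$.

**Corollary 2.** *Let $G$ have maximum degree at most $d\ge2$ and no complete minor on $h$ vertices. Let $\mathcal G=\mathcal G(G,\rho)$ and $\delta>0$. Then $k$, $\Delta$, and $L$ are bounded in terms of $d,h,\rho,\omega,\delta$ alone. Consequently, for packing instances with $b_{\min}\ge\sigma I$, the gap $H^{\lambda^*}-H^{\mathcal G}$ is bounded independently of $I$.*

*Proof.* We may take $k=\Delta=d^{\rho+1}$. A ball is cut only if an edge of its spanning tree is cut, which has probability at most $kC_h/R$. With $R=\lceil kC_h/\kappa\rceil$, we get $L\le d^{R+1}$. ∎

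This includes planar graphs and graphs of bounded treewidth, provided their degrees are bounded.

Scopes may also grow with $I$. For windows of $k$ consecutive subproblems on a line, randomly shifted intervals give

$$L\le\lceil k/\kappa\rceil=\lceil 2k^5(2/\delta)^k/\omega\rceil.$$

Thus $L=o(I)$ for windows of length up to $c\log I$, for any $c<1/\log(2/\delta)$.

### 3.3. Equality of the Bounds

With integer data, the rounding error can be removed altogether. When $\delta>0$, every state of every subproblem has positive occupation. Counting positive variables then shows that a basic optimal solution of (4) randomizes in at most $N$ subproblems.

**Theorem 2.** *Suppose that $\delta>0$ and that $b$ and all $D_i$ are integral. Let nonzero vectors $v_1,\dots,v_m$ generate the group $\mathbb Z^N$. There is a number $M$, depending only on these vectors and on $N,D_{\max},\omega,\delta,k,\Delta$ and an upper bound for $L$, with the following property.*

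*Let $\pi$ be optimal in (4) and randomize in at most $N$ subproblems. Suppose that there are disjoint sets $R_1,\dots,R_m$, each of at least $M$ nonrandomizing subproblems, such that every $i\in R_j$ has states $s_i^+,s_i^-$ with*

$$D_i(s_i^+,\pi_i(s_i^+))-D_i(s_i^-,\pi_i(s_i^-))=v_j.$$

*Then $H^{\mathcal G}=H^{LP}=H^{\lambda^*}$.*

*Proof.* Remove from the sets $R_j$ the at most $Nk\Delta$ subproblems that share a scope with a randomizing subproblem. Let $V$ be feasible in (5), with residual $f$. Write $\nu=\nu^\pi$, $\bar f=E_\nu f^\pi$, and $\bar D=E_\nu D^\pi\le b$. By (6), it suffices to show that $\bar f\le0$.

*Step 1: a gain in the additive part.* Apply Lemma 2 to $f^\pi$, obtaining $f_0$, $f_B$, $W$, and $\nu'$. Let $q$ maximize $E_qf_0$ over product distributions with $E_qD^\pi=\bar D$. This is a feasible linear program in the marginals of $q$. Duality gives a constant $c$, a vector $\eta$, and functions $g_i\ge0$ such that

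$$f_0(s)=c+\eta^{\mathsf T}(D^\pi(s)-\bar D)-\sum_ig_i(s_i),\qquad E_q\sum_ig_i=0.$$

Put $Y=E_\nu\sum_ig_i$ and $\psi(s,a)=f(s,a)-\eta^{\mathsf T}(D(s,a)-\bar D)$. Then $\psi^\pi=c-\sum_ig_i+\sum_Bf_B$, and

$$E_\nu\psi^\pi=\bar f,\qquad E_{\nu'}\psi^\pi\ge\bar f+4\kappa W,\qquad E_q\psi^\pi\ge\bar f+Y-2W.$$

Let $\theta=\kappa/4$ and $\nu''=(1-\theta)\nu'+\theta q$. Since $\kappa\le1/4$,

$$E_{\nu''}\psi^\pi\ge\bar f+\theta Y+3\kappa W.$$

Moreover, $E_{\nu''}D^\pi=\bar D$, and each state of each subproblem has probability at least $\omega\delta/2$ under $\nu''$.

*Step 2: rounding.* Apply Lemma 3 to $\psi^\pi$ and $\nu''$. Take for $w$ the vector $D^\pi$ together with $2m$ counts, namely the numbers of members of each $R_j$ in state $s_i^+$ and in state $s_i^-$. With $C=KD_{\max}L\sqrt{N+2m}$, we obtain a state $s$ such that

$$\psi^\pi(s)\ge\bar f+\theta Y+\kappa W,\qquad \|D^\pi(s)-\bar D\|_\infty\le C.$$

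For large $M$, each of the $2m$ counts is at least $\omega\delta M/4$. Choose $a$ in the support of $\pi(s)$ with $\psi(s,a)\ge\psi^\pi(s)$.

*Step 3: lattice correction.* Round $\bar D$ to an integer vector $t$, upward where $\eta$ is nonnegative and downward elsewhere. Then $t\le b$ and $\eta^{\mathsf T}(t-\bar D)\ge0$.

The integer vector $t-D(s,a)$ has sup norm at most $C+ND_{\max}+1$. Hence it equals $\sum_jn_jv_j$, with integers $|n_j|\le n^*$, where $n^*$ depends only on the listed parameters. Take $M$ large enough that $n^*\le\omega\delta M/4$. Switch $|n_j|$ members of $R_j$ between their two designated states, in the direction given by the sign of $n_j$, and update their actions according to $\pi$. The new pair $(\hat s,\hat a)$ has $D(\hat s,\hat a)=t$, so it is feasible.

No scope containing a switched subproblem contains a randomizing one. The change in $\psi$ therefore equals the change in $\psi^\pi$. Switching $i$ lowers $\psi^\pi$ by at most

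$$\gamma_i=\max g_i+2\sum_{B\ni i}\|f_B\|_\infty.$$

Every one-dimensional marginal probability of $\nu$ is at least $\omega\delta$, so $\sum_i\gamma_i\le Y/(\omega\delta)+2kW$. In each $R_j$, switch the eligible members with the smallest $\gamma_i$. The total loss is at most

$$\frac{4n^*}{\omega\delta M}\Big(\frac{Y}{\omega\delta}+2kW\Big)\le\theta Y+\kappa W$$

for large $M$. Thus $0\ge f(\hat s,\hat a)\ge\psi(\hat s,\hat a)\ge\bar f$. ∎

For a restless bandit with an integer activation budget, take $m=1$ and $v_1=1$. The condition then asks only that $M$ arms be active in one state and passive in another. For the bases of Corollary 2, $M$ does not depend on $I$.

## 4. Analysis of Relaxation Gaps

We now show that the bounds of §3 have the right form, and we exhibit bases that reach the other end of the interval $[H,H^{\lambda^*}]$.

### 4.1. Example in Which the Order $\sqrt NL$ Is Attained

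**Proposition 1.** *Let $N\ge2$ be a power of two, and let $L\ge1$ and $b_0\ge NL/4$ be integers. There are a packing instance with $I=2b_0$ and $b=b_0\mathbf 1$, and a basis of disjoint scopes with $L_0(\mathcal G)=L$, such that*

$$H^{\mathcal G}\le\Big(1-\frac{\sqrt NL}{6b_0}\Big)H^{\lambda^*}.$$

*For $L=1$ the basis is additive.*

*Proof.* Let $n=N/2$, let $A$ be an $n\times n$ Hadamard matrix, and let $\beta=1/2$. Take $n$ scopes of $L$ subproblems each. All of these subproblems start in state $+1$ and are in state $-1$ thereafter. Besides its null action, a member of scope $c$ in state $z$ has an action with reward one. For each row $l$ of $A$, this action consumes $(1+zA_{lc})/2$ of one resource and $(1-zA_{lc})/2$ of another.

Add $2b_0-nL$ one-state subproblems as singleton scopes. Each has a null action and an action with reward $1/2$ and consumption $\frac12\mathbf 1$. Activating everything is feasible in (4), so $(1-\beta)H^{\lambda^*}\ge b_0+nL/2$.

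Under any solution of (7), the states within each large scope agree almost surely. Consider a feasible pair with this property. Let $x_c$ be the number of active members of scope $c$ times their common state, let $j=\|x\|_1\le nL$, and let $u$ be the number of active one-state subproblems. Feasibility gives $j+u+\|Ax\|_\infty\le2b_0$. Also

$$\|Ax\|_\infty\ge\|Ax\|_2/\sqrt n=\|x\|_2\ge j/\sqrt n.$$

The reward $j+u/2$ is therefore at most $b_0+(nL-L\sqrt n)/2$. The relative gap is at least $L\sqrt n/(4b_0)\ge L\sqrt N/(6b_0)$. ∎

### 4.2. Gap $H^{\lambda^*}-H^{\mathcal G}$

Corollary 1 says that a basis has little effect once capacities are much larger than its fragmentation number. The next result gives a converse for every basis.

For nonempty $U\subseteq[I]$ and $\delta\in[0,1/8]$, define a restless bandit $\mathcal R(U,\delta)$ as follows. Every arm has states $0$ and $1$ and starts in state $1$. In each later period, every arm is independently in state $1$ with probability $\delta$, regardless of the past. Activating an arm uses one unit of capacity. It earns one if the arm belongs to $U$ and is in state $1$, and all other rewards are zero. Set $\beta=1/2$ and $b=|U|/2$.

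This is a $(1/2,\delta)$-diffuse packing instance. Each arm has discounted probability $(1+\delta)/2$ of being in state $1$, so (4) gives $H^{\lambda^*}=2b$.

**Theorem 3.** *Let $\kappa>0$, let $1\le\ell<L_\kappa(\mathcal G)$, and put*

$$\delta=\min\Big\{\frac18,\ \frac{\kappa}{k\lceil\log_{4/3}(I/\ell)\rceil}\Big\}.$$

*For some $U$ with $|U|>\ell$, the instance $\mathcal R(U,\delta)$ has $H^{\mathcal G}\le\frac{15}{16}H^{\lambda^*}$.*

*Proof.* Suppose not. Fix any $U$ with $|U|>\ell$, let $\mu$ be an optimal solution of the dual problem (7), and put $X=\sum_{i\in U}s_i$. A feasible pair earns at most $\min(b,X)$, so $E_\mu(b-X)^+<b/16$. The one-dimensional marginals give $E_\mu X=(1+\delta)b$. Hence

$$E_\mu|X-b|=2E_\mu(b-X)^++\delta b<b/4.$$

The event $|X-b|\le b/2$ thus has probability at least $1/2$. On this event, splitting $U$ according to the states produces two sets of size at most $3|U|/4$.

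By (7), the states in a given scope disagree with probability at most $k\delta/2$. Conditional on the event, this probability is at most $k\delta$. So every set $U$ with $|U|>\ell$ has a random split into sets of size at most $3|U|/4$ that cuts each scope contained in $U$ with probability at most $k\delta$.

Start with $[I]$, and in each round split every part larger than $\ell$. After $\lceil\log_{4/3}(I/\ell)\rceil$ rounds, all parts have size at most $\ell$. Each scope has been cut with probability at most $\kappa$. This contradicts $\ell<L_\kappa(\mathcal G)$. ∎

**Corollary 3.** *For a sequence of bases $\mathcal G_I$ with $k$ and $\Delta$ bounded, the following statements are equivalent:*

*(i) $L_\kappa(\mathcal G_I)=o(I)$ for every fixed $\kappa>0$.*

*(ii) $H^{\lambda^*}-H^{\mathcal G_I}=o(I)$ for every sequence of $(\omega,\delta)$-diffuse packing instances with $b_{\min}\ge\sigma I$, where $N$, $\beta$, $\omega$, $\delta>0$, and $\sigma>0$ are fixed.*

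*Proof.* Corollary 1 shows that (i) implies (ii). If (i) fails, there are $\kappa,\varepsilon>0$ with $L_\kappa(\mathcal G_I)>\varepsilon I$ for infinitely many $I$. Apply Theorem 3 with $\ell=\varepsilon I$. The resulting $\delta$ does not depend on $I$, the capacity exceeds $\varepsilon I/2$, and the gap exceeds $\varepsilon I/16$. ∎

### 4.3. Gap $H^{\mathcal G}-H$

Call a regular graph a *$\gamma$-expander*, for $0<\gamma<1$, if its lazy random walk matrix has second eigenvalue at most $1-\gamma$.

**Theorem 4.** *Fix $\varepsilon>0$, $\gamma,\sigma,\beta\in(0,1)$, and $N$. There are $\rho$ and $I_0$ with the following property. If $G$ is a $\gamma$-expander on $I\ge I_0$ vertices, then every packing instance with $b_{\min}\ge\sigma I$ satisfies*

$$H\le H^{\mathcal G(G,\rho)}\le H+\varepsilon I$$

*for every initial distribution.*

No diffuseness is needed. For bounded degrees and state spaces, the basis has dimension $O(I)$.

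*Proof.* We may assume that $b\le I\mathbf 1$, since larger capacities are redundant. Fix a small $\zeta\in(0,1)$ and an integer $T$ with $\beta^T\le\zeta$.

For $\lambda=(\lambda_0,\dots,\lambda_{T-1})\ge0$, let $u_i^\lambda(s_i)$ be the optimal $T$-period value of subproblem $i$ when its payoff in period $t$ is $\beta^tr_i+\lambda_t^{\mathsf T}(b/I-D_i)$. Define

$$\Phi(s)=\min_{\lambda\ge0}\sum_iu_i^\lambda(s_i).$$

By LP duality, $\Phi(s)$ is the best $T$-period reward from $s$ when each period's constraints must hold only in expectation. It is attained by independent Markov policies. In particular, $J(s)\le\Phi(s)+\zeta I/(1-\beta)$.

For the reverse bound, let each subproblem independently follow its Markov policy with probability $1-\zeta$, and a null policy otherwise. In each period, the consumption of resource $j$ has mean at most $(1-\zeta)b_j$ and variance at most $I/4$. By Chebyshev's inequality, a violation occurs within $T$ periods with probability at most $C_1/I$, where $C_1=NT/(4\zeta^2\sigma^2)$. Use only null actions from period $T$ onward, or from the first period in which a violation would occur. This feasible policy earns at least $(1-\zeta)\Phi(s)-C_1/(1-\beta)$. Therefore

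$$\|J-\Phi\|_\infty\le\frac{\zeta I+C_1}{1-\beta}.$$

Null policies show that $\sum_iu_i^\lambda\ge\sigma I\|\lambda\|_1$, while $\Phi\le I/(1-\beta)$. Thus the minimum defining $\Phi$ can be restricted to $\|\lambda\|_1\le\Lambda=1/(\sigma(1-\beta))$. On this set, $u_i^\lambda$ is $1$-Lipschitz in $\lambda$ for the $\ell_1$ norm, and $|u_i^\lambda|\le u_{\max}=\Lambda+1/(1-\beta)$. Restricting the minimum further to a finite $\zeta$-net $\mathcal N$ gives a function $\Phi_{\mathcal N}$ within $\zeta I$ of $\Phi$. The size of $\mathcal N$ does not depend on $I$.

Let $Q$ be the lazy random walk matrix of $G$, and define

$$V(s)=\sum_{v\in[I]}\ \min_{\lambda\in\mathcal N}\ \sum_iQ^\rho(v,i)\,u_i^\lambda(s_i).$$

The term indexed by $v$ depends only on the ball of radius $\rho$ around $v$, so $V\in\mathcal V(\mathcal G(G,\rho))$. Fix $s$, regard $u^\lambda=(u_i^\lambda(s_i))_i$ as a vector, and let $\bar u^\lambda$ be its average. The spectral bound and the Cauchy–Schwarz inequality give

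$$|V(s)-\Phi_{\mathcal N}(s)|\le\sum_{\lambda\in\mathcal N}\|Q^\rho u^\lambda-\bar u^\lambda\mathbf 1\|_1\le|\mathcal N|\,(1-\gamma)^\rho u_{\max}I.$$

Choose $\rho$ so that the right side is at most $\zeta I$. Then

$$z:=\|V-J\|_\infty\le2\zeta I+\frac{\zeta I+C_1}{1-\beta}.$$

As in de Farias and Van Roy (2003), Bellman's equation shows that $V+(1+\beta)z/(1-\beta)$ is feasible in (5). This function exceeds $J$ by at most $2z/(1-\beta)$. Taking $\zeta$ small and then $I_0$ large makes that quantity at most $\varepsilon I$. ∎

### 4.4. Example in Which the Graph Determines the Bound

Consider $\mathcal R([I],\delta)$ with $I$ even and fixed $\delta\in(0,1/8]$. Here $H^{\lambda^*}=I$, whereas $H\le(1/2+\delta)I$.

An optimal policy in (4) activates $\lfloor I/(1+\delta)\rfloor$ arms exactly when they are in state $1$, and randomizes in at most one more arm. By Corollary 2 and Theorem 2, every basis of fixed radius on a planar graph of bounded degree gives exactly $H^{\mathcal G}=I$ for all large $I$. On expanders, Theorem 4 gives $H^{\mathcal G}\le(1/2+\delta+\varepsilon)I$ for a sufficiently large fixed radius and all large $I$.

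Diffuseness cannot be dropped from the planar statement. Set $\delta=0$ and use consecutive pairs on a line as scopes. Condition (7) forces all arms to share one state, which equals $1$ with probability $1/2$. Hence $H^{\mathcal G}=H=I/2$, although $H^{\lambda^*}=I$.

## 5. Concluding Remarks

The ordering (1) is one half of a two-sided comparison that holds for every basis. For diffuse packing problems with proportional capacities, the advantage of the LP bound is governed by how the scopes are connected. Local bases on planar graphs of bounded degree leave the Lagrangian error intact up to a constant. Local bases of a large fixed radius on expanders remove all but $\varepsilon I$ of it.

Our results concern the bounds. They give no guarantee for the associated greedy policies, and Theorem 4 does not supply an efficient algorithm for (5). The tolerances in Theorems 1 and 3 also differ: the first is of order $\delta^k$ and the second of order $\delta\log(I/\ell)$, for fixed $k$, $\Delta$, and $\omega$. The best dependence on $\delta$ remains open.
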